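\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\title{Boundary Weightings as Averages of Unweighted Fits
in Local Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function is estimated at an end of the data by local polynomial
regression with a positive weighting function. We ask when this estimate is, for
every finite design, a convex combination of unweighted least squares estimates.
It is an average over polynomial orders if and only if the weighting is completely
monotone. The proof determines all modifications of a measure on an interval $(0,b)$
that have the non-negative connection coefficients of Askey's conjecture for every measure.
On the half-line, a local linear estimate is an average over bandwidths if and only if
the weighting is non-increasing and convex. There is a similar exact criterion for local
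quadratic estimates. For higher orders, we give a necessary condition, and we characterize
the weightings all of whose positive powers average over bandwidths.
The triangular weighting has both averaging properties at every order.
The Bartlett-Priestley and Gaussian weightings have neither at any positive order.
\end{abstract}

\section{Introduction}

Suppose that a curve is observed with error, $y_i=f(x_i)+\varepsilon_i$, at points
$0<x_1<\dots<x_N<b$, where $b\le\infty$. The variance of $\varepsilon_i$ is proportional
to $1/\mu_i$; for example, $\mu_i$ may count repeated measurements. The points and the
precisions $\mu_i>0$ form the {\em design}. We wish to estimate $f(0)$, as in edge
estimation and in forecasting.

Let $\Pi_m$ be the polynomials of order (degree) at most $m$, and let the {\em weighting}
$W$ be a positive function on $(0,b)$. Local polynomial regression of order $m<N$ gives
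the estimate $\hat f^W_m=g(0)$, where $g\in\Pi_m$ minimizes
$\sum_i\mu_iW(x_i)(y_i-g(x_i))^2$. We write $\hat f_{l,n}$ for the {\em unweighted}
estimate, with $W\equiv1$, which fits order $l$ to the first $n$ points.

Every such estimate is a kernel estimate (M\"uller (1987)). Sidorenko and Riedel (2018)
described the kernels that arise in this way by counting sign changes. They also found two
forms of their asymptotically optimal boundary kernel. It is the equivalent kernel of a
linear weighting, which at the edge is triangular (see also Cheng, Fan and Marron (1997)).
It is also a short Legendre series. For estimation of $f$ at $z\in[-1,0]$ from data on
$[-1,1]$, the series is
\[
 \tfrac12\left[1+3zy+(3z^2-1)L_2(y)\right],\qquad L_2(y)=\tfrac12(3y^2-1).
\]
This is $3/5$ of the kernel of the unweighted linear fit plus $2/5$ of the kernel of the
unweighted quadratic fit. Thus the optimal weighting amounts to an average of two
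ordinary fits.

A related point arises in regression discontinuity studies. Imbens and Lemieux (2008)
use rectangular windows, arguing that another weighting should matter only when the
estimate is sensitive to the bandwidth. This is exactly true if the weighted estimate is
an average of rectangular window estimates. For instance, take $x_i=1,2,3,4$, equal
precisions and $W(x)=5-x$. Then
\[
 \hat f_1^W\;=\;0.84\,\hat f_{1,4}+0.16\,\hat f_{2,4}
 \;=\;0.1\,\hat f_{1,2}+0.3\,\hat f_{1,3}+0.6\,\hat f_{1,4}.
\]

{\em Our question is which weightings admit such representations, with non-negative
coefficients, for every design.} We have not found this question in the literature.
Gilstein and Leamer (1983) described the set of all weighted regression estimates, but
they did not compare it with a nested family of fits.

Averaging over the order leads to an old problem on orthogonal polynomials: when do the
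polynomials of a measure $\nu$ on $(0,\infty)$, normalized to be positive at $0$, have
non-negative expansions in those of $W\nu$? Askey (1965, 1969) studied $W(x)=x^{-c}$,
and his conjecture that every $c>0$ has this property was proved by Trench (1975).
The case $W(x)=e^{-cx}$ follows from the work of Karlin and McGregor (1957).
Wilson (1970) gave a sufficient criterion, and Micchelli (1978) showed that it applies
to all measures exactly when $1/W$ has a completely monotone derivative.
For all of these functions, and for their products and limits, $-W'/W$ is completely
monotone. We show that the exact condition is the weaker one that $W$ itself be
completely monotone. A simple new example is $1+e^{-x}$.

In Section~2, we express both averaging properties through orthogonal polynomials.
In Section~3, we characterize averaging over the order. In Section~4, we treat averaging
over the bandwidth, where our answer is complete for $m\le2$ and partial for $m\ge3$.
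In Section~5, we compare the common weightings. The proofs are in the appendices.

\section{Orthogonal Polynomial Representation of the Estimates}

If a positive measure $\nu$ has more than $m$ support points, let $P_m^\nu$ be its
orthogonal polynomial with leading term $(-x)^m$. It is positive to the left of the support.
We attach to the design the measure $\rho=\sum_i\mu_ix_i\delta_{x_i}$. Every finitely
supported positive measure on $(0,b)$ is obtained in this way. We denote by $1_n$ the
indicator of $\{x_1,\dots,x_n\}$, and set $\rho_n=1_n\rho$.

The normal equations give $\hat f^W_m=\sum_iK(x_i)y_i$ with $K(x_i)=\mu_iW(x_i)R(x_i)$.
Here $R\in\Pi_m$ is determined by the moment conditions $\sum_iK(x_i)g(x_i)=g(0)$,
$g\in\Pi_m$. Taking $g\in x\Pi_{m-1}$ shows that $R$ is a multiple of $P_m^{W\rho}$.
Taking $g=R$ shows that $R(0)>0$. Hence
\begin{equation}\label{kernel}
 K(x_i)=a\,\mu_iW(x_i)P_m^{W\rho}(x_i),\qquad a>0.
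\end{equation}

The function $WP_m^{W\rho}$ lies in the orthogonal complement of $\Pi_{m-1}$ in
$L_2(\rho)$. One basis of this complement is $P_l^\rho$, $m\le l<N$. Another is
$P_m^{\rho_n}1_n$, $m<n\le N$, because $P_m^{\rho_n}(x_n)\ne0$. Thus, on the design,
\begin{equation}\label{expand}
 WP_m^{W\rho}\;=\;\sum_{l=m}^{N-1}d_lP_l^\rho\;=\;\sum_{n=m+1}^Nc_nP_m^{\rho_n}1_n .
\end{equation}
Applying (\ref{kernel}) to each term, we obtain unique representations
\begin{equation}\label{avg}
 \hat f_m^W\;=\;\sum_{l=m}^{N-1}\theta_l\,\hat f_{l,N}
 \;=\;\sum_{n=m+1}^N\pi_n\,\hat f_{m,n}.
\end{equation}
The coefficients do not depend on the measurements $y_i$. Each $\theta_l$ has the sign of
$d_l$, and each $\pi_n$ has the sign of $c_n$. Constant data show that
$\sum\theta_l=\sum\pi_n=1$.

For a given $m$, we call $W$ {\em order averaging} if all $\theta_l\ge0$ for every
design in $(0,b)$. We call it {\em bandwidth averaging} if all $\pi_n\ge0$ for every such
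design. By scaling and continuity, it is enough to test integer precisions.

When the coefficients are non-negative, $\hat f_m^W$ lies between the smallest and the
largest of the unweighted estimates, whatever the data. Its risk under any convex loss is at
most the corresponding average of their risks. Suppose instead that one coefficient is negative.
Since the kernels in either sum are linearly independent, there are then data for which
every unweighted estimate in that sum is positive and $\hat f_m^W$ is negative.

We state our conditions in terms of signed divided differences,
\[
 F\langle z_0,\dots,z_k\rangle=(-1)^kF[z_0,\dots,z_k].
\]
A function $F$ is {\em $n$-monotone} if these are non-negative for $1\le k\le n$.
For smooth $F$, this means $(-1)^kF^{(k)}\ge0$ for $1\le k\le n$. No sign is imposed on
$F$ itself. A positive function is {\em completely monotone} if it is $n$-monotone for every $n$.

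\section{Averaging over the Order}

\noindent{\bf Theorem 1.}
{\em Fix $m\ge0$. A positive weighting on $(0,b)$ is order averaging if and only if it
is completely monotone on $(0,b)$.}

\medskip
In particular, the property does not depend on $m$. On the half-line, the order averaging
weightings are the mixtures of exponential discounts $e^{-cx}$, $c\ge0$. On a bounded
interval, they are the power series in $b-x$ with non-negative coefficients.

The coefficient $d_l$ in (\ref{expand}) is a positive multiple of
$\int WP_m^{W\rho}P_l^\rho\,d\rho$. The same integral gives the coefficient of
$P_m^{W\rho}$ in the expansion of $P_l^\rho$. This links Theorem~1 with Askey's problem.

\medskip
\noindent{\bf Theorem 2.}
{\em For a positive Borel function $W$ on $(0,b)$, the following are equivalent.

{\rm (i)} $W$ is completely monotone.

{\rm (ii)} Whenever a positive measure $\nu$ on $(0,b)$ has more than $n$ support points,
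and $\nu$ and $W\nu$ have finite moments up to order $2n$,}
\[
 P_n^\nu=\sum_{m=0}^na_{nm}P_m^{W\nu}\qquad\mbox{\em with all }a_{nm}\ge0.
\]

It is evident that the functions satisfying (ii) are closed under products. It is less
evident that they are closed under sums, since $P_m^{W\nu}$ is nonlinear in $W$.
The main step of the proof shows that adding a constant to the weighting has the same effect as
keeping the weighting and adding design points at the zeros of $P_n^\nu$.

\section{Averaging over the Bandwidth}

For $m=0$, summation by parts shows that $W$ is bandwidth averaging exactly when it is
non-increasing. We now assume $m\ge1$.

A bounded interval can be reduced to the half-line. Put $v=x/(1-x/b)$ and
\[
 \widetilde W(v)=W\!\left(\frac{v}{1+v/b}\right),\qquad 0<v<\infty ,
\]
with $\widetilde W=W$ if $b=\infty$. The map $g(x)\mapsto g(x)(1-x/b)^{-m}$ takes
$\Pi_m$ onto the polynomials of order at most $m$ in $v$, and it preserves the value at $0$.
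Multiply $y_i$ by $(1-x_i/b)^{-m}$ and $\mu_i$ by $(1-x_i/b)^{2m}$. Then all estimates of
order $m$ are unchanged. Therefore $W$ is bandwidth averaging on $(0,b)$ if and only if
$\widetilde W$ is bandwidth averaging on $(0,\infty)$.

\medskip
\noindent{\bf Theorem 3.}
{\em If a positive weighting $W$ is bandwidth averaging for order $m\ge1$, then
$\widetilde W$ is $(m+1)$-monotone. For $m=1$ and $m=2$, this condition is also sufficient.}

\medskip
For local linear regression, the condition says that $W$ is non-increasing and that
$(1-x/b)W(x)$ is convex. For $m\ge3$, we do not know whether the condition is sufficient.
We do have an exact criterion at every order if we consider all powers of the weighting together.

\medskip
\noindent{\bf Theorem 4.}
{\em Let $m\ge1$ and let $W$ be positive. The weightings $W^\alpha$, $\alpha>0$, are all
bandwidth averaging for order $m$ if and only if $\log\widetilde W$ is $(m+1)$-monotone.}

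\medskip
For the triangular weighting $W(x)=1-x/b$, we have $\log\widetilde W=-\log(1+v/b)$,
which is $n$-monotone for every $n$. This gives

\medskip
\noindent{\bf Corollary 5.}
{\em For every design in $(0,b)$ and every order $m<N$, the estimate of $f(0)$ with
weighting $1-x/b$ is a convex combination of the rectangular window estimates of
order $m$ with bandwidths at most $b$. The same holds for $(1-x/b)^\alpha$, $\alpha>0$.}

\medskip
Thus the argument of Imbens and Lemieux is exact for a one-sided triangular fit, provided
that all the smaller windows are examined.

If $W$ has a finite limit at $0$, the sufficiency statements of Theorems~1, 3 and~4
extend by continuity to designs with $x_1=0$.

\section{Comparison of Different Weightings}

A convex non-increasing function with zero slope at the origin is constant. Theorems~1
and~3 therefore exclude every weighting with a flat top, apart from the rectangular one.

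\medskip
\noindent{\bf Corollary 6.}
{\em Suppose that $W$ is positive and not constant, and that it extends to $0$ with right derivative
zero. Then $W$ is not order averaging for any $m\ge0$, and it is not bandwidth averaging
for any $m\ge1$.}

\medskip
The following table holds for every $m\ge1$. Weightings of bounded support are scaled so that $b=1$.

\begin{center}
\begin{tabular}{lcc}
\hline
Weighting & Order & Bandwidth\\
\hline
$(1-x)^k$, $k=1,2,\dots$ & yes & yes\\
$(1-x)^\alpha$, $\alpha>0$ not an integer & no & yes\\
$e^{-x}$, and $(x+c)^{-\alpha}$ with $c\ge0$, $\alpha>0$ & yes & yes\\
$1-x^2$ (Bartlett-Priestley or Epanechnikov) & no & no\\
$(1-x^2)^2$, $\;(1-x^3)^3$, $\;e^{-x^2}$ & no & no\\
\hline
\end{tabular}
\end{center}

The failures occur even for regular designs. In the continuum limit of equispaced data
on $[0,1]$, the local linear Bartlett-Priestley kernel is $(1-x^2)(96-180x)/19$. Its
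coefficients on the unweighted fits of orders $1,2,3$ are $462/665$, $248/665$ and $-45/665$.
For the bandwidth, take $x_i=1,\dots,11$, equal precisions, $m=1$ and $W(x)=144-x^2$.
Then $P_1^{W\rho}=t-x$ with $t=32890/5148>6$. By (C.4) below, $\pi_2$ has the sign of
$(WP_1^{W\rho})[1,2,3]=6-t<0$.

In the continuum limit, the average in Corollary~5 is explicit. Let $G\in\Pi_m$ be the
unweighted kernel on $[0,1]$. The substitution $h=x+(1-x)y$ shows that
\[
 \int_x^1\frac1hG\!\left(\frac xh\right)h^{m+1}(1-h)^{\alpha-1}\,dh
\]
is $(1-x)^\alpha$ times an element of $\Pi_m$. After normalization it satisfies the moment
conditions, so it is the equivalent kernel of $(1-x)^\alpha$. Hence the bandwidth is
averaged against the beta distribution with parameters $m+2$ and $\alpha$. For triangular
local linear regression, the density is $3h^2$. This special case is a form of Bateman's
integral for Jacobi polynomials (see Askey and Fitch (1969)).

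The results also apply at the center of a symmetric design with an even weighting.
There, a fit of order $2m$ or $2m+1$ reduces to an edge fit of order $m$ in the variable
$x^2$. The weightings $1-x^2$ and $e^{-x^2}$ become triangular and exponential, so they
have both averaging properties at the center, although they have neither at the edge.

\section{Conclusion}

We have studied estimation of $f$ at an end of the data, for all finite designs at once.
In Section~3, we found that a weighting averages unweighted fits over the order exactly when
it is completely monotone. The same condition is necessary and sufficient in Askey's problem
on connection coefficients. In Section~4, we found the exact condition for averaging over the
bandwidth for linear and quadratic fits, and for the family of all powers of a weighting
at any order. Section~5 showed that these criteria decide both questions for the common
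weightings. It remains open whether $(m+1)$-monotonicity of $\widetilde W$ implies
bandwidth averaging when $m\ge3$.

\section*{Appendix A. Orthogonal Polynomials}

Let $\nu$ have finite support with more than $m$ points. For a finite set $S$, put
$\omega_S(x)=\prod_{z\in S}(z-x)$. We use two classical facts (Szeg\H{o} (1975), Chapters II and III).

{\em Gauss quadrature.} The zeros of $P_m^\nu$ are simple and lie in the open interval
spanned by the support. There is a measure with positive masses at these zeros which has the same
moments as $\nu$ up to order $2m-1$.

{\em Heine's formula.} The polynomial $P_m^\nu$ is the average of $\omega_S$ over the
$m$-point subsets $S$ of the support. The weight of $S$ is proportional to
$\Delta(S)^2\prod_{z\in S}\nu\{z\}$, where $\Delta$ is the Vandermonde determinant.

Heine's formula has two consequences.
\begin{itemize}
\item[(H1)] If the masses on an $m$-point set $Z$ are multiplied by a factor tending to
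infinity, then $P_m^\nu\to\omega_Z$.
\item[(H2)] Let $\nu_n$ be the restriction of $\nu$ to its first $n>m$ points. Then
$P_m^\nu$ is a convex combination of the polynomials
$\omega_Z\,P_{m-|Z|}^{\omega_Z^2\nu_n}$, where $Z$ runs over the sets of at most $m$ of
the remaining points. To see this, group the sets $S$ by their intersection $Z$ with
the remaining points.
\end{itemize}
We also use the cancellation rule for divided differences,
\begin{equation}\tag{A.1}
 \bigl((z-x)F\bigr)\langle z,z_0,\dots,z_k\rangle=F\langle z_0,\dots,z_k\rangle .
\end{equation}

Zeros are numbered in increasing order. Part (a) of the next lemma is A.~Markov's
monotonicity theorem (Szeg\H{o} (1975), Section 6.12), and part (b) is a variant of it.

\medskip
\noindent{\bf Lemma 7.}
{\em {\rm (a)} If $W$ is positive and non-increasing, the $k$th zero of $P_m^{W\nu}$ is
at most the $k$th zero of $P_m^\nu$.

{\rm (b)} Let $s$ lie to the right of the support, and let $Z\subset(s,\infty)$ have
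$m-j\ge1$ points. For $k\le j$, the $k$th zero of $P_j^{\omega_Z^2\nu}$ is at least the
$k$th zero of $P_{m-1}^{(s-x)^2\nu}$.}

\medskip
\noindent{\bf Proof.}
Let $\xi$ lie in the interval spanned by the support. By Gauss quadrature, the number of zeros of
$P_m^\nu$ below $\xi$ is the largest dimension of a subspace of $\Pi_{m-1}$ on which the form
$\int(x-\xi)g^2d\nu$ is negative definite. Part (a) follows from
$(x-\xi)W(x)\le(x-\xi)W(\xi)$.

For (b), choose $z\in Z$. The function $R(x)=(z-x)^2/(s-x)^2$ increases on $x<s$, so
\[
 \int(x-\xi)g^2\omega_Z^2\,d\nu\;\ge\;
 R(\xi)\int(x-\xi)\bigl(g\,\omega_{Z\setminus\{z\}}\bigr)^2(s-x)^2d\nu .
\]
The map $g\mapsto g\,\omega_{Z\setminus\{z\}}$ embeds $\Pi_{j-1}$ in $\Pi_{m-2}$. Hence the
first polynomial in (b) has no more zeros below $\xi$ than the second. $\square$

\section*{Appendix B. Proofs of Theorems 1 and 2}

For $m\le n$, and a measure $\nu$ with more than $n$ support points, set
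\[
 I_{mn}(W,\nu)=\int W\,P_m^{W\nu}P_n^\nu\,d\nu .
\]
The coefficient $a_{nm}$ has the sign of $I_{mn}(W,\nu)$, and $\theta_n$ has the sign of
$I_{mn}(W,\rho)$. Clearly $I_{nn}>0$.

\medskip
\noindent{\bf Sufficiency.}
Let $W$ be completely monotone. First let $\nu$ have finite support. Choose $b'<b$ to the
right of the support, and put $u=b'-x$. By Bernstein's theorem (Widder (1941), Chapter IV),
$W$ is the sum on $(0,b']$ of a power series in $u$ with non-negative coefficients.
The integral $I_{mn}$ is continuous in the positive values of $W$ on the support. It
therefore suffices to prove the following claim.

\smallskip
{\em If $w\ne0$ is a polynomial in $u$ with non-negative coefficients, then
$I_{mn}(w,\nu)\ge0$ for all $m\le n$ and all finitely supported $\nu$ on $(0,b')$ with more than
$n$ support points.}
\smallskip

We use induction on the degree $d$ of $w$, and we may assume $m<n$. For $d=0$ the
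integral vanishes. Let $d\ge1$.

{\em Case 1: $w=uw_1$, where $w_1$ is a polynomial.} The polynomial $P_n^\nu$ is orthogonal to
$\Pi_{n-2}$ with respect to $u\nu$. Hence $P_n^\nu=P_n^{u\nu}+cP_{n-1}^{u\nu}$. Since
$uP_{n-1}^{u\nu}$ has leading term $(-x)^n$,
\[
 c\int(P_{n-1}^{u\nu})^2u\,d\nu=\int P_n^\nu\,uP_{n-1}^{u\nu}\,d\nu=\int(P_n^\nu)^2d\nu>0 .
\]
By the induction hypothesis,
\[
 I_{mn}(w,\nu)=I_{mn}(w_1,u\nu)+c\,I_{m,n-1}(w_1,u\nu)\ge0 .
\]

{\em Case 2: $w=\lambda+w_0$, where $\lambda>0$ and $w_0$ has no constant term in $u$.}
Let $\gamma$ be the Gauss quadrature measure of $\nu$ at the zeros of $P_n^\nu$. These zeros lie
in $(0,b')$, where $w_0>0$. Define the positive measure
\[
 \nu'=\nu+\frac{\lambda}{w_0}\,\gamma .
\]
The new masses sit at zeros of $P_n^\nu$, so $P_n^{\nu'}=P_n^\nu$. The measures
\[
 w_0\nu'=w_0\nu+\lambda\gamma\qquad\mbox{and}\qquad w\nu=w_0\nu+\lambda\nu
\]
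have the same moments up to order $2n-1$. Since $m<n$, it follows that
$P_m^{w_0\nu'}=P_m^{w\nu}$, and that the two measures give the same integral to
$P_m^{w\nu}P_n^\nu$. Thus $I_{mn}(w,\nu)=I_{mn}(w_0,\nu')$, which is non-negative by
Case~1. This proves the claim, and with it the sufficiency in Theorem~1.

Now let $\nu$ be any measure as in Theorem~2. By the theorem of Richter (1957), the
integrals of finitely many integrable functions are reproduced by a finitely supported
positive measure on the same set. Apply this to $x^k$ and $x^kW(x)$, $0\le k\le2n$.
The new measure has more than $n$ support points, since its moment matrix is positive definite on $\Pi_n$.
All the polynomials in (ii) are unchanged. Hence (i) implies (ii).

\medskip
\noindent{\bf Necessity.}
Suppose that $W$ is order averaging for some $m$. Take distinct points $z_0,\dots,z_k$ in
$(0,b)$, and add a set $Z$ of $m$ further points, so that $N=m+k+1$. The functional
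$F\mapsto\int FP_{N-1}^\rho\,d\rho$ vanishes on $\Pi_{N-2}$ and is positive at $(-x)^{N-1}$.
It is therefore a positive multiple of $F\langle x_1,\dots,x_N\rangle$. From
$\theta_{N-1}\ge0$ we get
\[
 (WP_m^{W\rho})\langle x_1,\dots,x_N\rangle\ge0 .
\]
Let the precisions on $Z$ tend to infinity. By (H1) and (A.1),
$W\langle z_0,\dots,z_k\rangle\ge0$. Hence $W$ is completely monotone. Finally, condition (ii) of
Theorem~2 implies order averaging, and so it implies (i). $\square$

\section*{Appendix C. Proofs of Theorems 3 and 4}

By the reduction in Section~4, we may take $b=\infty$. Fix $m\ge1$. Let $\nu$ have support
$x_1<\dots<x_N$, and let $m<n<N$. For a function $F$, let $A_F$ be its orthogonal
projection on $\Pi_{m-1}$ in $L_2(\nu_n)$, and put
\[
 C_F(s)=\frac{F(s)-A_F(s)}{P_m^{\nu_n}(s)},\qquad s\ge x_n .
\]
For $s>x_n$, let $\tau=(s-x)^2\nu_n$ and $r=P_{m-1}^\tau$. For smooth $F$, define
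\begin{equation}\tag{C.1}
 \Lambda_s(F)=\int\bigl[F(x)-F(s)-F'(s)(x-s)\bigr]\,r(x)\,d\nu_n(x).
\end{equation}
Let $p_1<\dots<p_{m-1}$ be the zeros of $r$. The bracket in (C.1) equals
$(s-x)^2F\langle x,s,s\rangle$. We may subtract from $F\langle x,s,s\rangle$ its interpolating polynomial
at these zeros, since that polynomial is orthogonal to $r$ under $\tau$. This gives
\begin{equation}\tag{C.2}
 \Lambda_s(F)=\int F\langle x,p_1,\dots,p_{m-1},s,s\rangle\,r(x)^2\,d\tau(x).
\end{equation}
In particular, $\Lambda_s$ vanishes on $\Pi_m$.

\medskip
\noindent{\bf Lemma 8.}
{\em {\rm (a)} If $F=\sum_{l=m+1}^Nc_lP_m^{\nu_l}1_l$ on the support of $\nu$, then}
\begin{equation}\tag{C.3}
 c_n=C_F(x_n)-C_F(x_{n+1}).
\end{equation}
{\em {\rm (b)} For smooth $F$ and $s>x_n$, we have $-C_F'(s)=a(s)\Lambda_s(F)$, where $a(s)>0$.

Consequently, if $F$ in {\rm (a)} is smooth and $\Lambda_s(F)\ge0$ for $x_n<s<x_{n+1}$, then $c_n\ge0$.}

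\medskip
\noindent{\bf Proof.}
(a) Put $B=\sum_{l>n}c_lP_m^{\nu_l}$ and $\beta=\sum_{l>n}c_l$. On the first $n+1$ points,
$F-B=\sum_{l\le n}c_lP_m^{\nu_l}1_l$. This sum is orthogonal to $\Pi_{m-1}$ in
$L_2(\nu_n)$, so $A_F=A_B=B-\beta P_m^{\nu_n}$. Hence $C_F(x_{n+1})=\beta$ and
$C_F(x_n)=\beta+c_n$.

(b) As a functional of $F$, the quantity $-C_F'(s)$ has the form
\[
 \int Fg\,d\nu_n+\eta F(s)-\frac{F'(s)}{P_m^{\nu_n}(s)},\qquad g\in\Pi_{m-1}.
\]
It vanishes on $\Pi_m$, because $C_F$ is constant for $F\in\Pi_m$. We may therefore subtract from
$F$ its tangent line at $s$, and obtain (C.1) with $g$ in place of $r$. Since the functional vanishes on
$(s-x)^2\Pi_{m-2}$, we have $g=ar$ for some number $a$. Comparing the coefficients of $F'(s)$,
\[
 a\int(s-x)\,r\,d\nu_n=-1/P_m^{\nu_n}(s).
\]
Now $r-r(s)\in(s-x)\Pi_{m-2}$, so $r(s)\int(s-x)r\,d\nu_n=\int(s-x)r^2d\nu_n>0$.
Both $r(s)$ and $-P_m^{\nu_n}(s)$ have sign $(-1)^{m-1}$. Thus $a>0$. $\square$

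\medskip
\noindent{\bf Lemma 9.}
{\em Let $s>x_n$, and set $p_m=s$. Let $\psi$ and $W>0$ be smooth on $(0,\infty)$.
Then $\Lambda_s(F)\ge0$ in each of the following cases.

{\rm (a)} $F=\psi\prod_{k=1}^m(\zeta_k-x)$, where $\psi$ is $(m+1)$-monotone and
$\zeta_k\ge p_k$ for all $k$.

{\rm (b)} $F=WP_m^{W\nu_n}$, where $W$ is non-increasing.

{\rm (c)} $F=\psi P_m^{\nu_n}$, where $\psi$ is non-increasing.

{\rm (d)} $m=2$ and $F=W\cdot(z-x)P_1^{(z-x)^2W\nu_n}$, where $z>s$ and $W$ is $3$-monotone.}

\medskip
\noindent{\bf Proof.}
(a) Write $\zeta_k-x=(\zeta_k-p_k)+(p_k-x)$ and expand. Then $F$ is a non-negative combination
of the functions $\psi\prod_{k\in E}(p_k-x)$, $E\subset\{1,\dots,m\}$. For each of them, (A.1) turns the
divided difference in (C.2) into a signed divided difference of $\psi$ of order $m+1-|E|$.
This order lies between $1$ and $m+1$, so the integrand is non-negative.

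(b) Here $A_F=0$, so $C_F(s)=W(s)\prod_k(s-t_k)/(s-t_k')$, where $t_k$ and $t_k'$ are the zeros
of $P_m^{W\nu_n}$ and $P_m^{\nu_n}$. By Lemma~7(a), $t_k\le t_k'<s$. All factors are therefore positive and
non-increasing in $s$. Apply Lemma~8(b).

(c) Apply (b) to $W=e^{\epsilon\psi}$, $\epsilon>0$. Since $\Lambda_s$ vanishes on $\Pi_m$, we get
$\Lambda_s\bigl((W-1)P_m^{W\nu_n}\bigr)\ge0$. Divide by $\epsilon$ and let $\epsilon\to0$.

(d) Write $r=p-x$ and $F=Wg$, where $g=(z-x)(t-x)$. If $t\ge p$, part (a) applies. Suppose $t<p$,
and put $c=(p-t)/(z-t)\in(0,1)$. Then
\[
 (p-x)-c(z-x)=(1-c)(t-x).
\]
Define the linear functional
\[
 L(\phi)=\Lambda_s(\phi g)-c\int\phi\,(z-x)^2(t-x)\,d\nu_n .
\]
By the definition of $t$, we have $L(W)=\Lambda_s(F)$. Put $u=s-x$. Since $W$ is convex and non-increasing,
\[
 W=W(s)+|W'(s)|\,u+\phi,\qquad \phi\ge0,\quad\phi(s)=\phi'(s)=0 .
\]
We show that $L$ is non-negative at $\phi$, at $1$ and at $u$.

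First, (C.1) gives $L(\phi)=(1-c)\int\phi\,(z-x)(t-x)^2d\nu_n\ge0$.

Second, $\Lambda_s(g)=0$. By Lemma~7(b), the mean of $x$ under $(z-x)^2\nu_n$ is at least $p$, and $p>t$.
Hence $L(1)\ge0$.

Third, $\Lambda_s(ug)=\int r^2d\tau$ by (C.2). With $\delta=z-s$,
\[
 \int u(z-x)^2(t-x)\,d\nu_n\;\le\;\int\Bigl(u+2\delta+\frac{\delta^2}{u}\Bigr)r\,d\tau
 \;\le\;\int r^2d\tau .
\]
The first inequality uses $t<p$. For the second, note that $\int r\,d\tau=0$ and
$\int ur\,d\tau=\int r^2d\tau$. Also $\int u^{-1}r\,d\tau\le0$, because $u^{-1}$ is increasing.
Thus $L(u)\ge(1-c)\int r^2d\tau\ge0$. $\square$

\medskip
In the sufficiency proofs below, we may assume that the $(m+1)$-monotone function
($W$ or $\log W$) is smooth. Indeed, it is convex, hence continuous, and it is the pointwise limit of
smooth averages of its translates. These averages are $(m+1)$-monotone. For a fixed design,
the coefficients $c_n$ are continuous in the values of $W$.

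\medskip
\noindent{\bf Proof of Theorem 3.}
{\em Necessity.} Let $N\ge m+2$, and use (C.3) with $\nu=\rho$ and $n=m+1$. Its right side is a
linear combination of $F(x_1),\dots,F(x_{m+2})$ which vanishes on $\Pi_m$. The coefficient
of $F(x_{m+2})$ has sign $(-1)^{m+1}$. Therefore
\begin{equation}\tag{C.4}
 \operatorname{sign}\pi_{m+1}=\operatorname{sign}\,(WP_m^{W\rho})\langle x_1,\dots,x_{m+2}\rangle .
\end{equation}
Take distinct points $z_0,\dots,z_k$, where $1\le k\le m+1$. Add a set $Z_1$ of $m+1-k$
other points, and then a set $Z_2$ of $k-1$ points to the right of all of these. Let the
precisions on the $m$ points of $Z_1\cup Z_2$ tend to infinity. If $W$ is bandwidth averaging, then (C.4),
(H1) and (A.1) give
\[
 (W\omega_{Z_2})\langle z_0,\dots,z_k\rangle\ge0 .
\]
Divide by $\prod_{z\in Z_2}z$, and let the points of $Z_2$ tend to infinity. This gives
$W\langle z_0,\dots,z_k\rangle\ge0$.

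{\em Sufficiency for $m=1,2$.} Take $\nu=\rho$ and $F=WP_m^{W\rho}$. The last coefficient is
$c_N=F(x_N)/P_m^\rho(x_N)>0$. Let $m<n<N$ and $x_n<s<x_{n+1}$. By (H2), $F$ is a convex
combination of functions
\[
 W\,\omega_Z\,P_{m-|Z|}^{\omega_Z^2W\rho_n},\qquad Z\subset(s,\infty).
\]
The functional $\Lambda_s$ is non-negative at each of them. This follows from Lemma~9(b) if $Z$ is empty,
from Lemma~9(a) if $|Z|=m$, and from Lemma~9(d) if $m=2$ and $|Z|=1$. By Lemma~8, $c_n\ge0$. $\square$

\medskip
\noindent{\bf Proof of Theorem 4.}
If every $W^\alpha$ is bandwidth averaging, then $(W^\alpha-1)/\alpha$ is $(m+1)$-monotone by
Theorem~3. So is its limit $\log W$ as $\alpha\to0$.

Conversely, let $\psi=\log W$ be smooth and $(m+1)$-monotone. We first show that, for every
finitely supported $\nu$ as above,
\begin{equation}\tag{C.5}
 \Lambda_s(\psi P_m^\nu)\ge0,\qquad x_n<s<x_{n+1},\quad m<n<N .
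\end{equation}
By (H2), it suffices to consider $\psi\,\omega_ZP_j^{\omega_Z^2\nu_n}$ with $j=m-|Z|$. If $Z$ is
empty, use Lemma~9(c). Otherwise, let $\zeta_1,\dots,\zeta_j$ be the zeros of
$P_j^{\omega_Z^2\nu_n}$, and let $\zeta_{j+1},\dots,\zeta_m$ be the points of $Z$. Then $\zeta_k\ge p_k$
for $k\le j$ by Lemma~7(b), and $\zeta_k>s\ge p_k$ for $k>j$. Lemma~9(a) now proves (C.5).

Fix a design. For $\alpha\ge0$ and $m<n\le N$, consider the functions on the design
\[
 \Phi_n(\alpha)=W^\alpha Q_n1_n,\qquad\mbox{where }Q_n=P_m^{W^\alpha\rho_n}.
\]
With a dot denoting the derivative in $\alpha$,
\[
 \dot\Phi_n=W^\alpha(\psi Q_n+\dot Q_n)1_n,\qquad\dot Q_n\in\Pi_{m-1}.
\]
Each $\Phi_n(\alpha)$ is orthogonal to $\Pi_{m-1}$ in $L_2(\rho)$, and hence so is $\dot\Phi_n$.
Thus $F=\psi Q_n+\dot Q_n$ is orthogonal to $\Pi_{m-1}$ under the $n$-point measure
$\nu=W^\alpha\rho_n$. On the support of this measure, it has an expansion
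$F=\sum_{l=m+1}^nM_{nl}(\alpha)Q_l1_l$. The functionals $\Lambda_s$ vanish at $\dot Q_n$. Applying (C.5) and
Lemma~8 to $\nu$, we get $M_{nl}(\alpha)\ge0$ for $l<n$.

We have shown that $\dot\Phi=M(\alpha)\Phi$, where the triangular matrix $M(\alpha)$ is continuous
and has non-negative entries off the diagonal. The fundamental matrix of this system is a
limit of products of matrices $I+\epsilon M(\cdot)$, and these are non-negative for small $\epsilon$.
Hence $\Phi_N(\alpha)=W^\alpha P_m^{W^\alpha\rho}$ is a non-negative combination of the functions
$\Phi_n(0)=P_m^{\rho_n}1_n$. By (\ref{expand}), $W^\alpha$ is bandwidth averaging. $\square$

\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Askey, R. (1965). Orthogonal expansions with positive coefficients.
{\em Proc.\ Amer.\ Math.\ Soc.} {\bf 16} 1191--1194.

Askey, R. (1969). {\em Orthogonal polynomials and positivity.}
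Report TW 112, Mathematisch Centrum, Amsterdam.

Askey, R. and Fitch, J. (1969). Integral representations for Jacobi polynomials and some
applications. {\em J. Math.\ Anal.\ Appl.} {\bf 26} 411--437.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections.
{\em Ann.\ Statist.} {\bf 25} 1691--1708.

Gilstein, C. Z. and Leamer, E. E. (1983). The set of weighted regression estimates.
{\em J. Amer.\ Statist.\ Assoc.} {\bf 78} 942--948.

Imbens, G. W. and Lemieux, T. (2008). Regression discontinuity designs: a guide to practice.
{\em J. Econometrics} {\bf 142} 615--635.

Karlin, S. and McGregor, J. (1957). The differential equations of birth-and-death processes,
and the Stieltjes moment problem. {\em Trans.\ Amer.\ Math.\ Soc.} {\bf 85} 489--546.

Micchelli, C. A. (1978). A characterization of M. W. Wilson's criterion for nonnegative
expansions of orthogonal polynomials. {\em Proc.\ Amer.\ Math.\ Soc.} {\bf 71} 69--72.

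M\"uller, H. G. (1987). Weighted local regression and kernel methods for nonparametric curve
fitting. {\em J. Amer.\ Statist.\ Assoc.} {\bf 82} 231--238.

Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
{\em Bl.\ Deutsch.\ Ges.\ Versicherungsmath.} {\bf 3} 147--162.

Sidorenko, A. and Riedel, K. S. (2018). Optimal boundary kernels and weightings for local
polynomial regression. arXiv:1803.06044 (manuscript dated 1993).

Szeg\H{o}, G. (1975). {\em Orthogonal Polynomials}, 4th ed.
Providence: American Mathematical Society.

Trench, W. F. (1975). Proof of a conjecture of Askey on orthogonal expansions with positive
coefficients. {\em Bull.\ Amer.\ Math.\ Soc.} {\bf 81} 954--956.

Widder, D. V. (1941). {\em The Laplace Transform.} Princeton: Princeton University Press.

Wilson, M. W. (1970). Nonnegative expansions of polynomials.
{\em Proc.\ Amer.\ Math.\ Soc.} {\bf 24} 100--102.

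\end{document}
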